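# Optimal approximation ratios for quadratic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a nonconvex quadratic program (QP) with $m$ concentric ellipsoidal constraints can be approximated. Assuming that NP has no algorithms of running time $N^{O((\log\log N)^3)}$, we show that for every fixed $\gamma\in(0,1)$ no polynomial-time algorithm finds a $\left(1-\frac{1}{(2-\gamma)\ln m}\right)$-minimizer, even if the objective is concave. Randomized rounding of the semidefinite relaxation matches this bound, including the constant 2.

We also treat the error measured from the center of the feasible region, which is the quantity that the inscribed-ellipsoid method controls. In this measure we obtain matching lower bounds and randomized algorithms with ratios $(2+o(1))\ln n$ for the $n$-dimensional box and $(\frac12+o(1))m^2\ln m$ for the $m\times m$ assignment polytope. Under the same assumption, the known algorithms for Boolean quadratic programming and for the width of a point set are optimal up to constant factors.

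**Key words.** Quadratic programming, hardness of approximation, semidefinite relaxation, assignment polytope

## 1. Introduction

We are concerned with the problem

$$(QP)\qquad \text{Minimize}\quad q(x):=\tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad x\in\mathcal F,$$

where the data are rational and $\mathcal F$ is a compact convex set. Write $\underline z$ and $\bar z$ for the least and greatest values of $q$ on $\mathcal F$. A feasible $x$ is an *$\epsilon$-minimizer* if $q(x)-\underline z\le\epsilon(\bar z-\underline z)$.

Each region below has a natural center $x^0$. We call a feasible $x$ an *$\alpha$-approximation about $x^0$* if

$$q(x^0)-q(x)\ \ge\ \frac1\alpha\,\big(q(x^0)-\underline z\big).\tag{1.1}$$

Such a point is a $(1-1/\alpha)$-minimizer. The two notions coincide when $q(x^0)=\bar z$.

Fu, Luo and Ye [8] minimize $q$ over an ellipsoid inscribed about $x^0$. They obtain each of their approximation bounds by proving (1.1). Their ratio $\alpha$ is about $m^2$ for $m$ ellipsoidal constraints (see the correction in [21]), about $n$ for the box, and about $2m^3$ for the assignment polytope. They also propose a semidefinite programming (SDP) relaxation.

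These ratios have since been improved. For concentric ellipsoids whose matrices have rank at most $r$, Nemirovski, Roos and Terlaky [14] rounded the SDP relaxation with $\alpha=2\ln(2m\min\{m,r\})$. They also showed that a logarithmic loss is unavoidable for this relaxation. Their result covers the box, and Nesterov [15] gave a logarithmic bound for its central sections. Xia, Wang and Xu [19] improved the bound for the assignment polytope. They also discuss an earlier claim of order $m^2\log m$, which they find to be proved only in a special case.

The known lower bounds for arbitrary algorithms are weaker, and they rest on quasi-polynomial reductions. Maximizing a norm over $m$ concentric slabs is equivalent to computing the width of a symmetric point set. For the width, Varadarajan, Venkatesh, Ye and Zhang [18] proved hardness within $(\log m)^\delta$ for some small $\delta>0$. Boolean quadratic programming asks for the maximum of $\sum_{i\ne j}a_{ij}x_ix_j$ over $\{\pm1\}^n$, and has an $O(\log n)$-approximation [6, 14]. After the work in [2] and [11], Minzer and Zheng [12] proved it hard within $(\log n)^{1-o(1)}$.

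Our purpose is to close these gaps. We use the hypothesis

$$\mathrm{NP}\not\subseteq\mathrm{DTIME}\big(N^{O((\log\log N)^3)}\big).\tag{H}$$

It follows from the assumption of Bellare and Rogaway [4] that NP is not contained in quasi-polynomial time. Our reductions are deterministic. They therefore also exclude randomized algorithms if DTIME is replaced by BPTIME in (H). For each fixed $\gamma\in(0,1)$, the results for the ratio (1.1) are as follows.

| Feasible region | Hard under (H) | Attained in randomized polynomial time |
|---|---|---|
| $m$ concentric ellipsoids | $(2-\gamma)\ln m$ | $(2+o(1))\ln m$ |
| box in $\Re^n$ | $(2-\gamma)\ln n$ | $(2+o(1))\ln n$ |
| $m\times m$ assignment polytope | $\frac{1-\gamma}{2}m^2\ln m$ | $(\frac12+o(1))m^2\ln m$ |

The first lower bound holds for $\epsilon$-minimizers as well. The other two concern (1.1) only. This restriction is necessary for the box, where a $\frac47$-minimizer can be found in polynomial time [20]. We also obtain hardness within $(1-\gamma)\ln n$ for Boolean quadratic programming, and within $\sqrt{(2-\gamma)\ln m}$ for the width of $m$ points.

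All the lower bounds come from one theorem on subspaces (Section 2). The reduction uses Khot's smoothing of the clause–variable game [10]. It imposes consistency through linear equations, as in Guruswami, Raghavendra, Saket and Wu [9] and Briët, Regev and Saket [5]. Two further ingredients give the sharp bound.

- The usual analysis of smoothing needs a number of repetitions that is polynomial in the length of the decoded lists. This makes the instance too large for a logarithmic gap. We use an operator estimate on sparse vectors, for which polylogarithmically many repetitions suffice.
- We replace the set of all sign vectors by a small explicit subset that still exhibits the Gaussian extreme value with the correct constant.

Sections 3–5 apply the theorem to the three regions. Section 6 gives the matching algorithms, which are modest refinements of the rounding in [14].

## 2. The subspace problem

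Throughout, $\|\cdot\|$ is the Euclidean norm. We show that it is hard to distinguish a subspace containing a sign vector from one in which every vector has a coordinate of Gaussian extreme size.

**Theorem 1** *Fix $\gamma\in(0,1)$. Given a 3SAT instance of size $N$, one can compute in deterministic time $N^{O((\log\log N)^3)}$ an integer $M\ge N$ and a rational basis of a subspace $\mathcal L\subseteq\Re^M$ with the following properties.*

*(Yes) If the instance is satisfiable, then $\mathcal L$ contains a vector of $\{\pm1\}^M$.*

*(No) Otherwise, every $y\in\mathcal L$ satisfies*

$$\frac{\|y\|^2}{M}\le\frac{\|y\|_\infty^2}{(2-\gamma)\ln M}.\tag{2.1}$$

The proof needs two lemmas.

### 2.1. An estimate for sparse vectors

The first lemma is related to the eigenvalue bounds for small subsets of the Hamming cube in [7].

**Lemma 1** *Let $0<\theta\le1$ and $0<\rho\le\theta/60$. Let $G=\bigotimes_{i=1}^k(I+B_i)$, where each $B_i$ is a symmetric $7\times7$ matrix with zero diagonal and entries in $[0,\rho]$. If $h$ has at most $\Lambda$ nonzero entries, then*

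$$\|(G-I)h\|^2\le\left(\Lambda^\theta e^{222k\rho^2/\theta}-1\right)\|h\|^2.$$

**Proof.** Put $\sigma=3\rho$. Let $S_k$ be the matrix with entries $\sigma^{d(a,a')}$, where $d$ is the Hamming distance on $\{1,\dots,7\}^k$. It is positive semidefinite, being a tensor power of a positive semidefinite matrix. We first show by induction on $k$ that every vector $f$ satisfies

$$f^TS_kf\le|\operatorname{supp}f|^\theta\,(1+24\sigma^2/\theta)^k\,\|f\|^2.\tag{2.2}$$

This is clear for $k=0$. For $k\ge1$, split $f$ into $f_1,\dots,f_7$ according to the last coordinate, with $f_1$ having the largest support. Set $y_b=(f_b^TS_{k-1}f_b)^{1/2}$. We use the Cauchy–Schwarz inequality together with

$$2\sigma y_1y_b\le\frac{4\sigma^2}{\theta}y_1^2+\frac\theta4y_b^2,\qquad 5\sigma\le\frac\theta4.$$

This gives

$$f^TS_kf\le\sum_by_b^2+\sigma\sum_{b\ne b'}y_by_{b'}\le\Big(1+\frac{24\sigma^2}\theta\Big)y_1^2+\Big(1+\frac\theta2\Big)\sum_{b>1}y_b^2.$$

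For $b>1$, the support of $f_b$ has at most half the size of that of $f$. Since $1+\theta/2\le2^\theta$, the induction hypothesis yields (2.2).

The diagonal entries of $(I+B_i)^2$ are at most $1+6\rho^2$, and its other entries are at most $2\rho+5\rho^2\le\sigma$. Also $G\ge I$ entrywise. Hence, entrywise,

$$0\le(G-I)^2\le G^2-I\le(1+6\rho^2)^kS_k-I.$$

Now apply (2.2) to the vector of absolute values of $h$, and note that $6\rho^2+24\sigma^2/\theta\le222\rho^2/\theta$. **Q.E.D.**

### 2.2. A small family of sign vectors

The next construction hashes coordinates into buckets, as in Rabani and Shpilka [16]. Let $K,L\ge2$ be integers, let $s$ be a power of two, and let $t\ge s$. Choose $\nu$ with $t\le2^\nu<2t$, and identify $\{1,\dots,t\}$ with a subset of the field with $2^\nu$ elements.

The first $\log_2s$ bits of a random affine function give a pairwise independent uniform map $\chi:\{1,\dots,t\}\to\{1,\dots,s\}$. The first bit of a random polynomial of degree less than $K$ gives a vector $\xi\in\{\pm1\}^t$ with $K$-wise independent uniform entries.

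For every choice of $\chi$, of $L$ such vectors $\xi^1,\dots,\xi^L$, and of $(l_1,\dots,l_s)\in\{1,\dots,L\}^s$, define a sign vector $g$ by

$$g_a=\xi_a^{\,l_{\chi(a)}},\qquad a=1,\dots,t.$$

Let $\mathcal G$ be the resulting multiset. Then

$$L^s\le|\mathcal G|\le L^s(2t)^{2+KL},\qquad\frac1{|\mathcal G|}\sum_{g\in\mathcal G}(g^Tp)^2=\|p\|^2\quad\text{for all }p\in\Re^t.\tag{2.3}$$

The equality holds because distinct entries of a random $g$ are uncorrelated.

**Lemma 2** *For every $\delta\in(0,1)$ there are $K$, $L$ and $s_0$ such that the following holds when $s\ge s_0$. Suppose $|g^Tp|\le1$ for all $g\in\mathcal G$, and $p=h+w$ with $\|w\|_\infty\le s^{-2}$. Then*

$$\|p\|\le\frac{1+\delta}{\sqrt{2s\ln L}}+3\sqrt L\,\|h\|.$$

**Proof.** Put $\beta=(1+\delta)^{-1/3}$. Let $\Gamma_L$ be the expected maximum of $L$ independent standard normal variables. Since $\Gamma_L/\sqrt{2\ln L}\to1$, we may fix $L$ with $\Gamma_L\ge\beta\sqrt{2\ln L}$.

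We claim that there are $K$ and $\kappa>0$ such that

$$\mathbf E\max_{l\le L}(\xi^l)^Tv\ge\beta\,\Gamma_L\|v\|\qquad\text{whenever }\|v\|_\infty\le\kappa\|v\|.\tag{2.4}$$

Otherwise, take a sequence of counterexamples with $\|v\|=1$, $\|v\|_\infty\to0$ and $K\to\infty$. Each fixed moment of $\xi^Tv$ eventually equals the moment for fully independent signs, so it tends to the normal moment. Thus $\xi^Tv$ converges in distribution to a standard normal variable. The maximum of $L$ independent copies then converges in distribution too, and its second moment is at most $L$. Its expectation therefore tends to $\Gamma_L$, a contradiction.

The lemma is immediate if $\|w\|^2\le1/(2s\ln L)$, so assume the opposite. Write $p_j,h_j,w_j$ for the restrictions to the bucket $\chi^{-1}(j)$. Over a random $\chi$, the quantity $\|w_j\|^2$ has mean $\|w\|^2/s$ and variance at most $s^{-5}\|w\|^2$. The variance is thus at most $2s^{-2}\ln L$ times the squared mean. For large $s$, Chebyshev's inequality and a union bound give one $\chi$ with

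$$\|w_j\|\ge\beta\|w\|/\sqrt s\qquad\text{for all }j.$$

Fix this $\chi$. Then $\|w_j\|_\infty/\|w_j\|=O(1/s)$, so (2.4) applies to every $w_j$ when $s$ is large. Moreover, $\mathbf E\max_l|(\xi^l)^Th_j|\le\sqrt L\|h_j\|$ by a second moment bound.

The indices $l_j$ may be chosen separately in each bucket. Consequently,

$$1\ge\sum_{j=1}^s\mathbf E\max_l(\xi^l)^Tp_j\ge\beta^3\sqrt{2s\ln L}\,\|w\|-\sqrt{Ls}\,\|h\|.$$

Solving for $\|w\|$ and using $\|p\|\le\|w\|+\|h\|$ proves the lemma. **Q.E.D.**

### 2.3. The reduction

Consider a formula whose clauses each contain three distinct variables. In the *$j$-fold clause–variable game*, one player receives $j$ independent uniform clauses and gives a satisfying assignment for each. The other receives one uniform variable from each of these clauses and gives a value for each. They win if their answers agree in all $j$ positions.

The PCP theorem [3] and the parallel repetition theorem [17] imply the following statement.

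*There are a constant $\omega<1$ and a polynomial-time reduction from 3SAT to such formulas with two properties. Satisfiable instances give satisfiable formulas. Unsatisfiable instances give formulas whose $j$-fold game has value at most $\omega^j$ for every $j$.*

**Proof of Theorem 1.** Apply this reduction, and let $N$ now denote the number of clauses. By repeating clauses we may assume that $N$ is large. Fix a small $\delta\in(0,1)$, and take $K,L$ from Lemma 2. Put

$$\ell=\lceil\ln\ln N\rceil,\qquad k=C\ell^3,\qquad t=7^k,\qquad\tau=e^{-4\ell},$$

where $C$ is an integer constant to be chosen below.

Let $U$ be the set of $k$-tuples of clauses. A label of $u\in U$ consists of a satisfying assignment for each of its clauses, so $u$ has $t$ labels. Write $u\to v$ if $v$ is obtained from $u$ by replacing some of the clauses, each by one of its variables. Let $V$ be the set of all such $v$, so that $|V|\le(4N)^k$. A label of $v$ gives a satisfying assignment for each clause and a value for each variable.

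For $u\to v$, let $\pi_{uv}$ be the restriction map on labels. For a vector $p$ indexed by the labels of $u$, define

$$(\Pi_{uv}p)(b)=\sum_{a:\ \pi_{uv}(a)=b}p(a).$$

We consider families of real vectors $(p_u)_{u\in U}$ and $(r_v)_{v\in V}$ satisfying

$$\Pi_{uv}p_u=r_v\qquad\text{whenever }u\to v.\tag{2.5}$$

Let $Z=(4N)^k(2t)^{2+KL}$, and let $s$ be the least power of two with $L^{\delta s}\ge2Z$. Then $s=\Theta(k\ln N)$. For large $N$ we have $s_0\le s\le e^{2\ell}\le t$, and hence $\tau\le s^{-2}$.

With each solution of (2.5) we associate a vector $y$ having two kinds of coordinates:

- $g^Tp_u$, for each $u\in U$ and $g\in\mathcal G$;
- the entries of $Hr_v$, for each $v\in V$, where $H$ is the $\pm1$ Hadamard matrix of order $2^\nu$ and $r_v$ is padded with zeros.

Let $\mathcal L\subseteq\Re^M$ be the space of these vectors. There are at most $Z$ coordinates of the second kind, and

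$$L^s\le M\le2ZL^s\le L^{(1+\delta)s}.\tag{2.6}$$

Thus $M=N^{O(k)}$, and Gaussian elimination produces a basis in the stated time.

**Case I.** The formula is satisfiable. Let $p_u$ and $r_v$ be the unit vectors of the labels induced by one satisfying assignment. Then (2.5) holds, and all coordinates of $y$ are $\pm1$.

**Case II.** The formula is unsatisfiable. Let $y\in\mathcal L$ have $\|y\|_\infty\le1$, and let $(p_u),(r_v)$ represent it. By (2.3) and the orthogonality of the columns of $H$,

$$\|p_u\|\le1,\qquad\|r_v\|\le1.$$

Let $h_u$ keep the entries of $p_u$ of absolute value at least $\tau$, and be zero elsewhere. Then $h_u$ has at most $\tau^{-2}$ nonzero entries, and $\|h_u\|_1\le1/\tau$. We shall show that these entries carry little of the total squared norm.

Put $A=32/(1-\omega)$ and $\rho=A\ell/k$. Choose $u$ uniformly. Obtain $v$ by replacing each clause, independently with probability $\rho$, by a uniform variable in it.

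Condition on the set $D$ of replaced positions and on the clauses outside $D$. Any labelings $(a_u)$ and $(b_v)$ then give strategies for the $|D|$-fold game. Therefore

$$\Pr[\pi_{uv}(a_u)=b_v]\le\mathbf E\,\omega^{|D|}\le e^{-(1-\omega)\rho k}=\tau^8.\tag{2.7}$$

Call $(u,v)$ *matched* if some $a\in\operatorname{supp}h_u$ has $|r_v(\pi_{uv}(a))|\ge\tau^2$. Choose $a_u$ uniformly from $\operatorname{supp}h_u$. Independently choose $b_v$ uniformly from the at most $\tau^{-4}$ labels with $|r_v(b)|\ge\tau^2$. If a list is empty, use any label. A matched pair is then consistent with probability at least $\tau^6$. By (2.7), a random pair is matched with probability at most $\tau^2$. It follows that

$$\mathbf E\,(\Pi_{uv}h_u)^Tr_v=\mathbf E\sum_ah_u(a)\,r_v(\pi_{uv}(a))\le\frac{\tau^2+\tau^2}{\tau}=2\tau.\tag{2.8}$$

Next let $G_u=\mathbf E[\Pi_{uv}^T\Pi_{uv}\mid u]$. Its $(a,a')$ entry is the probability that $\pi_{uv}(a)=\pi_{uv}(a')$. This probability is a product over the $k$ positions. A factor equals 1 where the two labels agree, and is at most $\rho$ where they differ. Hence $G_u$ has the form required in Lemma 1.

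Apply that lemma with $\Lambda=\tau^{-2}$ and $\theta=1/(\ell\sqrt C)$. The condition $\rho\le\theta/60$ holds for large $N$. We get

$$\|(G_u-I)h_u\|\le\eta\|h_u\|,\qquad\eta^2:=\exp\Big(\frac{8+222A^2}{\sqrt C}\Big)-1.$$

We choose $C$ so large that $3\sqrt{L\eta}\le\delta$. By (2.5),

$$\mathbf E\big[(\Pi_{uv}h_u)^Tr_v\mid u\big]=h_u^TG_up_u\ge h_u^Tp_u-\eta\|h_u\|\|p_u\|\ge\|h_u\|^2-\eta\|p_u\|^2.$$

Write $R^2=\mathbf E\|p_u\|^2$. Together with (2.8), this yields

$$\mathbf E\|h_u\|^2\le\eta R^2+2\tau.$$

Now apply Lemma 2 to each $p_u$, and take root mean squares over $u$:

$$R\le\frac{1+\delta}{\sqrt{2s\ln L}}+3\sqrt L\big(\sqrt\eta\,R+\sqrt{2\tau}\big)\le\frac{1+\delta}{\sqrt{2s\ln L}}+\delta R+O(1/s).$$

Finally, we use (2.3), (2.6) and $Z/M\le L^{-(1-\delta)s}$ to obtain

$$\frac{\|y\|^2}M\le R^2+\frac ZM\le\left(\frac{(1+\delta)^3}{(1-\delta)^2}+o(1)\right)\frac1{2\ln M}.$$

For small $\delta$ and large $N$, this gives (2.1) by homogeneity. **Q.E.D.**

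In Sections 3–5, $\mathcal L\subseteq\Re^M$ is the subspace of Theorem 1 for an arbitrarily small rational parameter $\gamma'>0$, and

$$\lambda:=(2-\gamma')\ln M.$$

We may assume $\mathcal L\ne\{0\}$, since otherwise the formula is unsatisfiable. Each proof constructs a QP and compares the values of $q(x^0)-\underline z$ in the two cases. An algorithm whose ratio is smaller than the resulting gap would decide 3SAT in time $N^{O((\log\log N)^3)}$, contrary to (H).

## 3. The concentric-ellipsoid constrained QP problem

Here $x^0=0$ and

$$\mathcal F=\{x\in\Re^n:\ x^TP_ix\le1,\ i=1,\dots,m\}.\tag{3.1}$$

**Theorem 2** *Assume (H), and fix $\gamma\in(0,1)$. No polynomial-time algorithm finds a $\left(1-\frac1{(2-\gamma)\ln m}\right)$-minimizer over (3.1) for all large $m$, or estimates $\underline z$ within a factor $(2-\gamma)\ln m$. This holds even if $c=0$, $Q$ is negative definite, and all $P_i$ are positive definite.*

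**Proof.** Let $m=M$. Let the columns of $B$ be a basis of $\mathcal L$, and let $b_i^T$ be the rows of $B$. Take

$$q(x)=-\frac{\|Bx\|^2}m,\qquad P_i=b_ib_i^T+\frac{B^TB}{m^2}.$$

Then $\bar z=q(0)=0$, so the two error measures agree.

In the Yes case, choose $x$ with $Bx\in\{\pm1\}^m$. The point $x/\sqrt{1+1/m}$ is feasible, so $-\underline z\ge m/(m+1)$. In the No case, every feasible $x$ has $\|Bx\|_\infty\le1$, so (2.1) gives $-\underline z\le1/\lambda$. It suffices to take $\gamma'<\gamma$. **Q.E.D.**

The *width* of a point set is the least distance between two parallel hyperplanes enclosing it. For $m$ points it can be approximated within $O(\sqrt{\log m})$ [14, 18]. This order is optimal.

**Corollary 1** *Assume (H), and fix $\gamma\in(0,1)$. When the dimension is part of the input, the width of $m$ points cannot be approximated in polynomial time within $\sqrt{(2-\gamma)\ln m}$.*

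**Proof.** By rational orthogonalization and scaling, we may assume that the columns of $B$ are orthogonal with lengths in $[1,1+1/M]$. The $m=2M$ points $\pm b_i$ have width $2\min_{\|x\|=1}\|Bx\|_\infty$. This is at most $2(1+1/M)/\sqrt M$ in the Yes case, and at least $2\sqrt{\lambda/M}$ in the No case. **Q.E.D.**

## 4. The box constrained QP problem

Now $\mathcal F=[-1,1]^n$ and $x^0=0$. We move the subspace into the objective. Let $P$ be the orthogonal projection onto $\mathcal L$, which is a rational matrix, and define

$$f(w):=\frac{\|Pw\|^2}M-\|w-Pw\|^2,\qquad w\in\Re^M.$$

In the Yes case, $f(y)=1$ for a sign vector $y\in\mathcal L$. In the No case, put $d=\|w-Pw\|$. Then $\|Pw\|_\infty\le\|w\|_\infty+d$. By (2.1) and the Cauchy–Schwarz inequality,

$$f(w)\le\frac{(\|w\|_\infty+d)^2}{\lambda}-d^2\le\frac{\|w\|_\infty^2}{\lambda-1}.\tag{4.1}$$

**Theorem 3** *Assume (H), and fix $\gamma\in(0,1)$. No polynomial-time algorithm finds a $(2-\gamma)\ln n$-approximation about $0$ over the box for all large $n$. Moreover, the maximum of $\sum_{i\ne j}a_{ij}x_ix_j$ over $\{\pm1\}^n$ cannot be approximated in polynomial time within $(1-\gamma)\ln n$.*

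**Proof.** For the first statement, take $n=M$ and $q=-f$. By (4.1), the gap is at least $\lambda-1$.

For the second, we remove the diagonal by duplicating variables, a standard device (see [1, 2]). Let $T=M\lceil\ln M\rceil^2$ and $n=MT$. Substitute

$$w_i=\frac1T\sum_{j=1}^Tx_{ij}$$

into $f$, and let $f_0(x)$ be the result of deleting all the terms $x_{ij}^2$. The diagonal coefficients of $f$ have absolute value at most 1. Hence, on the box,

$$|f_0(x)-f(w)|\le M/T\le1/\ln^2M.$$

Since $f_0$ is multilinear, its maximum over the box is attained at a sign vector. That maximum is at least $1-o(1)$ in the Yes case, and at most $(1+o(1))/\lambda$ in the No case. The claim follows because $\ln n=(2+o(1))\ln M$. **Q.E.D.**

## 5. The assignment-polytope constrained QP problem

Let $\mathcal F$ be the set of nonnegative $m\times m$ matrices whose row and column sums equal 1. Its center $x^0$ has all entries equal to $1/m$.

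**Theorem 4** *Assume (H), and fix $\gamma\in(0,1)$. No polynomial-time algorithm finds a $\frac{1-\gamma}2m^2\ln m$-approximation about $x^0$ over the assignment polytope for all large $m$.*

**Proof.** Let $m=4M$, and let $u_1,\dots,u_{2M}$ be the first $2M$ diagonal entries of $x$. For $i=1,\dots,M$, set

$$w_i=u_i-u_{M+i},\qquad\sigma_i=u_i+u_{M+i}-\frac2m.$$

Let $\bar\sigma$ be the mean of the $\sigma_i$, and let $e$ be the all-ones vector. Define

$$F(x):=f(w)-\gamma'\bar\sigma^2-\|\sigma-\bar\sigma e\|^2.$$

We take $q=-F$, up to an irrelevant constant. Note that $F(x^0)=0$.

In the Yes case, let $y\in\mathcal L$ be a sign vector, and put $u_i=(1+y_i)/2$ and $u_{M+i}=(1-y_i)/2$. These values occur in a permutation matrix: for each $j\le2M$, exchange $j$ and $j+2M$ if $u_j=0$, and fix both otherwise. At this point $w=y$ and $\sigma=(1-2/m)e$. Thus $F\ge1-\gamma'$.

In the No case, nonnegativity gives $|w_i|\le\sigma_i+2/m$. Therefore

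$$\|w\|_\infty\le\frac2m+|\bar\sigma|+\|\sigma-\bar\sigma e\|.$$

Apply the Cauchy–Schwarz inequality with the weights $\lambda-2-1/\gamma'$, $1/\gamma'$ and $1$. These are positive for large $M$, and their sum is $\lambda-1$. We obtain

$$\frac{\|w\|_\infty^2}{\lambda-1}\le\frac{4}{m^2(\lambda-2-1/\gamma')}+\gamma'\bar\sigma^2+\|\sigma-\bar\sigma e\|^2.$$

By (4.1), it follows that

$$F(x)\le\frac4{m^2(\lambda-2-1/\gamma')}.\tag{5.1}$$

The gap is at least $\left(\frac14(1-\gamma')(2-\gamma')-o(1)\right)m^2\ln m$, which suffices for small $\gamma'$. **Q.E.D.**

The same function shows that the exponent 2 in [8], for ellipsoids with arbitrary centers, cannot be lowered in the measure (1.1). This is a much cruder fact, in the spirit of the hardness of testing copositivity [13]. We record it for completeness.

**Corollary 2** *Assume (H), and fix $\gamma\in(0,1)$. No polynomial-time algorithm finds an $m^{2-\gamma}$-approximation about the analytic center of $m$ convex quadratic constraints, even when they are linear and define a simplex.*

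**Proof.** Take $m=M^{\lceil2/\gamma\rceil}$ and

$$\mathcal F=\{x\in\Re^{m-1}:\ x\ge0,\ e^Tx\le1\}.$$

The analytic center is $e/m$. Define $F$ as above with $u_j=x_j$. The proof of (5.1) used only nonnegativity, so (5.1) still holds in the No case. In the Yes case, divide the previous values of $u$ by $M$ and set the other coordinates to zero. This gives a feasible point with $F\ge(1-\gamma')/M^2$. For large $M$, the gap exceeds $m^2/M^2\ge m^{2-\gamma}$. **Q.E.D.**

## 6. Matching bounds from the SDP relaxation

Translate the variables and the objective so that $x^0=0$ and $q(0)=0$. For a vector $\mu$ and a matrix $Y\succeq0$, put

$$\hat q(\mu,Y):=q(\mu)+\tfrac12\operatorname{tr}(QY).$$

Following [14], write $Y=WW^T$ with $W^TQW$ diagonal. Let $\zeta=W\xi$, where $\xi$ has independent uniform signs. Then $\zeta^TQ\zeta=\operatorname{tr}(QY)$ for every outcome.

For $0<\theta\le1$, one of the four points $x=\theta(\pm\mu\pm\zeta)$ satisfies

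$$q(x)\le\theta^2\hat q(\mu,Y).\tag{6.1}$$

To see this, choose the sign of $\mu$ to make its linear contribution $-\theta|c^T\mu|$, which is at most $\theta^2c^T\mu$. Then average over the sign of $\zeta$.

It remains to choose $\theta$ so that all four points are feasible. We describe the algorithms in exact arithmetic; the usual finite-precision implementation changes only the $o(1)$ terms.

### 6.1. Concentric ellipsoids and the box

Let the $P_i$ in (3.1) be positive semidefinite, with $\mathcal F$ bounded. This includes the box, with $m=n$. Consider

$$\text{Minimize}\quad\hat q(\mu,Y)\qquad\text{subject to}\quad\mu^TP_i\mu+\operatorname{tr}(P_iY)\le1\ \ (i=1,\dots,m),\quad Y\succeq0.\tag{6.2}$$

This is an SDP in the variables $\mu$ and $Y+\mu\mu^T$. It is the dual form of the relaxation in [8]. Taking $Y=0$ shows that its value is at most $\underline z$.

**Theorem 5** *With probability at least $1/2$, rounding an optimal solution of (6.2) gives a $(\sqrt{2\ln m}+3)^2$-approximation about $0$.*

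**Proof.** The matrix $W^TP_iW$ is positive semidefinite with trace at most 1. Hence

$$\zeta^TP_i\zeta=\sum_j\kappa_j(v_j^T\xi)^2,\qquad\|v_j\|=1,\quad\kappa_j\ge0,\quad\sum_j\kappa_j\le1.$$

The even moments of $v_j^T\xi$ are at most those of a standard normal variable. By convexity,

$$\mathbf E\exp(b\,\zeta^TP_i\zeta)\le(1-2b)^{-1/2},\qquad0\le b<\tfrac12.$$

Take $\beta=\sqrt{2\ln m}+2$ and $b=(1-\beta^{-2})/2$. Markov's inequality and a union bound give

$$\Pr\Big[\max_i\zeta^TP_i\zeta>\beta^2\Big]\le m\beta e^{(1-\beta^2)/2}\le2e^{-3/2}<\tfrac12.$$

Outside this event, all four points with $\theta=1/(1+\beta)$ are feasible, by the triangle inequality. Now use (6.1). **Q.E.D.**

In view of Theorem 2, under (H) no polynomial-time computable bound for concentric ellipsoids has an asymptotically better worst-case ratio than (6.2).

### 6.2. The assignment polytope

Let $\mathcal N$ be the space of $m\times m$ matrices with zero row and column sums. We minimize $\hat q(\mu,Y)$ subject to $\mu\in\mathcal N$, $Y\succeq0$, $\operatorname{range}Y\subseteq\mathcal N$, and

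$$Y_{ij,ij}\le\bar x_{ij}(1-\bar x_{ij}),\qquad\text{where }\bar x_{ij}:=\frac1m+\mu_{ij}.\tag{6.3}$$

Again this is an SDP in $\mu$ and $Y+\mu\mu^T$, and its value is at most $\underline z$.

**Theorem 6** *With probability at least $1/2$, rounding an optimal solution of this relaxation gives an $\alpha$-approximation about the center of the assignment polytope, where*

$$\alpha=m^2\Big(1+\sqrt{\tfrac12\ln(16m)}\Big)^2=\big(\tfrac12+o(1)\big)m^2\ln m.$$

**Proof.** The constraints (6.3) force $0\le\bar x_{ij}\le1$, so $|\mu_{ij}|\le1$. The variances $v_{ij}=Y_{ij,ij}$ satisfy

$$v_{ij}\le\tfrac14,\qquad\sum_{i,j}v_{ij}\le\sum_{i,j}\bar x_{ij}=m.$$

Let $\beta^2=\frac12\ln(16m)$. The function $v^{-1}e^{-\beta^2/(2v)}$ is increasing on $(0,1/4]$. Hoeffding's inequality therefore gives

$$\Pr[\|\zeta\|_\infty>\beta]\le\sum_{v_{ij}>0}2e^{-\beta^2/(2v_{ij})}\le8e^{-2\beta^2}\sum_{i,j}v_{ij}\le\tfrac12.$$

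Take $\theta=1/(m(1+\beta))$. When $\|\zeta\|_\infty\le\beta$, each of the four displacements $\theta(\pm\mu\pm\zeta)$ lies in $\mathcal N$ and has entries of absolute value at most $1/m$. Adding it to the center gives a feasible matrix. The theorem follows from (6.1). **Q.E.D.**
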